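# Elitist Evolution Strategies on Functions with Convex Sub-level Sets: Linear Convergence at the Optimal Rate $d^{-2}$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An elitist single-parent strategy with sequential selection learns one bit per function evaluation, namely whether the offspring is at least as good as the parent, and it must move whenever the answer is yes. Sharp ridges and hidden constraints are the standard failure cases of such strategies. We construct one that converges linearly, almost surely, on every function on $\mathbb R^d$ with compact convex sub-level sets and no plateaus. The function may be non-smooth, discontinuous, arbitrarily ill-conditioned, and infinite outside an unknown convex set. The strategy needs no parameter of the function. Its convergence rate, measured on the volume radius of the set of better points, is at most $-c_0/(d^2\ln^3 d)$. On convex functions the same rate holds for the function value. We also prove that no elitist strategy has a rate below $-C\ln^2 d/d^2$ on all convex functions. The starting point is a property of mirrored sampling: at a randomly placed parent, two short mirrored steps are almost never both rejected.

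**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Evolution Strategies, Plus-Selection, Mirroring, Sequential Selection, Quasiconvex Functions

## 1. INTRODUCTION

An elitist evolution strategy (ES) with a single parent minimizes a function $f$ on $\mathbb R^d$ by mutating the best point found so far. Under sequential selection, each offspring is compared with the parent at once and replaces it if it is not worse.

Auger, Brockhoff and Hansen [4] asked what such a strategy gains from dependent mutations. On the sphere function with scale-invariant step-size, they proved that mirrored sampling improves the asymptotic convergence rate from about $-0.202/d$ to about $-0.235/d$. The structural fact behind this gain holds on all functions with convex sub-level sets: two mirrored offspring cannot both be strictly better than their parent. Their convergence rates, however, concern spherical functions only.

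Linear convergence has since been proved for realistic step-size rules on the sphere [1], on smooth strongly convex functions [17] and, for strategies with recombination, on further classes [8, 21]. These results assume smooth level sets. At a sharp ridge or a constraint the (1+1)-ES can stall [2, 9]. Mesh adaptive direct search handles such functions, but its classical guarantee is asymptotic and gives no rate [3].

More is known without elitism. Protasov [18] minimizes convex functions with $O(d^2\ln d\,\ln(1/\varepsilon))$ function values; see also [14]. Nearly $d^2$ values are necessary [13, 22]. Methods that compare arbitrary pairs of points have been analyzed under smoothness or regularity assumptions [12, 19, 20]. These methods can study one sub-level set with as many queries as they like. An elitist strategy cannot. Every success replaces the current sub-level set by a smaller one, possibly of a different shape, and rejected points are never compared with each other. In discrete search spaces, elitist restrictions can cause an exponential slowdown [7].

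This paper determines, up to logarithmic factors, the best convergence rate that an elitist strategy can guarantee on functions with convex sub-level sets. It is of order $-1/d^2$. We know of no published elitist method with a linear convergence guarantee on this class, at any rate that depends on the dimension only.

We borrow the center-of-gravity method [15, 5] and the recovery of a direction from signs by bisection [12, 20]. Proposition 2 is a quantitative relative of the almost-everywhere differentiability of quasiconvex functions [6]; a similar idea is used for Lipschitz convex functions in [14]. The hard functions in our lower bound adapt Kerger's construction [13]. The main new step obtains a cutting plane from an obstacle that the parent can never reach and that may change after every success.

Section 2 describes the strategy and proves general properties of mirrored sampling. Section 3 states the results. Sections 4 and 5 prove the convergence rate and the lower bound.

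**Notations:** $\mathcal N$ is a standard normal vector, $B$ is the closed unit ball, and $B(x,r)=x+rB$. We write $K(x)=\{p: f(p)\le f(x)\}$. A function with convex sub-level sets is called quasiconvex. Throughout, $d\ge2$.

## 2. AN ELITIST STRATEGY WITH MIRRORED SAMPLING AND SEQUENTIAL SELECTION

DEFINITION 1. *An* elitist strategy *evaluates points $Y_0,Y_1,\dots$ Its first parent is $X_0=Y_0$. The offspring $Y_t$ is accepted if $f(Y_t)\le f(X_{t-1})$, and then $X_t=Y_t$. Otherwise $X_t=X_{t-1}$. Each $Y_t$ is a function of random numbers and of the earlier acceptance decisions.*

DEFINITION 2. *The class $\mathcal Q_d$ consists of all $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with the following property. Whenever $f(x)<\infty$, the set $K(x)$ is compact and convex, and $x$ lies on its boundary unless $x$ is a minimizer.*

The boundary condition excludes plateaus, on which comparisons carry no information. The class contains all lower semicontinuous convex functions with bounded sub-level sets, and their strictly increasing transformations. The value $\infty$ models hidden constraints.

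### 2.1 Algorithm Description

Let $C_0$ and $C_1$ be large absolute constants, fixed in Section 4. Put
$$\ell=\lceil C_0\log_2 d\rceil,\qquad \eta=2^{-\ell},\qquad m=\lceil 21\,d\ln d\rceil,\qquad \kappa=(10(d+1))^{m+3}.$$
The powers of $\eta$ below only separate scales, and we have not optimized them.

A convex body $E$ is *isotropic* if its uniform distribution has mean $0$ and covariance $\mathrm{Cov}(E)=I$. In that case, for every unit vector $\nu$,
$$B\subset E\subset(d+1)B,\qquad \mathrm{vol}\big(E\cap\{\langle\nu,p\rangle\le\tfrac1{10}\}\big)\le\tfrac34\,\mathrm{vol}(E).\tag{1}$$
The inclusions are from [11]. The volume bound holds because a half-space through the centroid contains at most a fraction $1-1/e$ of $E$ [10], and a log-concave density on $\mathbb R$ with variance one is at most one [16].

The state consists of the parent $x$, a matrix $A$ and a step-size $g$.

**Algorithm 1.** Given $\bar x\in\mathbb R^d$ and $\sigma_0>0$, set $x=\bar x+\sigma_0\mathcal N$, $A=\sigma_0I$ and $g=\eta^{60}$. Repeat the following *epoch*.

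1. Set $x^\circ=x$ and $E=x^\circ+(d+1)AB$.
2. Repeat the following *phase* $m$ times.
   - Pass to coordinates in which $E$ is isotropic, and set $g\leftarrow g/\kappa^6$.
   - Obtain a unit vector $\nu$ from CUT, and set $E\leftarrow E\cap\{\langle\nu,p\rangle\le1/10\}$.
   - If $x\notin x^\circ+dAB$, set $A\leftarrow dA$ and start the next epoch (*expansion*).
3. Set $A\leftarrow2(d+1)\,\mathrm{Cov}(E)^{1/2}$ (*contraction*).

Formulas involving $A$ refer to the original coordinates. The subroutines below use the coordinates of the current phase.

**Sampling.** TRY$(v,s)$ evaluates the offspring $x+v+s\mathcal N$ with a fresh $\mathcal N$. An accepted offspring becomes the parent. If it is accepted and $s>0$, we also set $g\leftarrow\eta^{60}s$.

**Learning a direction.** LEARN works in a $k$-dimensional space with orthonormal basis $e_1,\dots,e_k$. It queries unit vectors $u$ and receives signs $\mathrm{ans}(u)$. It starts with $v_1=\mathrm{ans}(e_1)e_1$.

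Given $v_j$, it takes a unit half circle in the plane of $v_j$ and $e_{j+1}$, with endpoints $u_+=\mathrm{ans}(v_j)v_j$ and $u_-=-u_+$. It queries the midpoint of the arc and replaces $u_+$ or $u_-$ by it, according to the answer. This is repeated until $\|u_+-u_-\|\le\eta^{16}$. Then $v_{j+1}=\mathrm{ans}(u')u'$, where $u'$ is a unit vector of the plane orthogonal to $u_+$. The output is $v_k$, after $O(k\ell)$ queries.

**Normal at the parent.** NORMAL stores $g^\circ=g$ and returns the output of LEARN in $\mathbb R^d$. It answers a query $u$ with $-1$ if TRY$(\eta g^\circ u,\eta^{17}g^\circ)$ is accepted, and with $+1$ otherwise.

**Finding a cut.** CUT has five steps.

1. Set $\hat n=$ NORMAL. If $\langle\hat n,x\rangle\le1/20$, return $\hat n$.
2. (*Walk towards the centroid.*) Set $a=x$. Let $\sigma$ run through the powers of two, from the largest one not exceeding $\eta g$ up to $1/2$. For each, call TRY$(-\sigma a,\eta\sigma)$, and stop at the first rejection. If there is none, return NORMAL. Otherwise keep the last $\sigma$ and let $D=\sigma(-a+\eta\mathcal N)$ be the rejected mutation.
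3. (*Bisection.*) For $i=1,\dots,18\ell$, call TRY$(2^{-i}D,0)$. Set $P=x$.
4. Set $\hat n=$ NORMAL. If $\langle\hat n,x\rangle\le1/20$, return $\hat n$.
5. Set $c=D/\|D\|$, $\tau=\eta^{18}\sigma$ and $\rho=\bar\rho=\eta^{24}\tau$. Run LEARN in $c^\perp$, answer its queries with SIDE, and return its output.

In step 5, a vector $v$ is written as $(y,h)$. Here $y$ is the orthogonal projection of $v$ onto $c^\perp$, and $h=\langle\hat n,v\rangle/\langle\hat n,c\rangle$ is its *height*. Thus $c=(0,1)$.

**Mirrored sampling.** SIDE$(u)$ draws a standard normal vector $\xi$ in $c^\perp$ and sets $\tilde u=u+\eta^2\xi$. It uses the abbreviation
$$\mathrm{STEP}(y,h)=\mathrm{TRY}\big((y,h),\ \eta^{25}\min(\rho,\bar\rho)\big).$$
The variable $\rho$ keeps its value between calls.

- **(a)** While STEP$(0,\rho)$ is accepted, double $\rho$.
- **(b)** While $\rho>\bar\rho$, halve $\rho$ and call STEP$(0,\rho)$.
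- **(c)** If $\rho\le g/2$, end CUT and return NORMAL.
- **(d)** For each *width* $\omega=1.1^j\eta^{21}\rho\le\eta^{-4}\rho$, $j=0,1,\dots$, evaluate the mirrored pair STEP$(\varsigma\omega\tilde u,2\rho)$, $\varsigma=\pm1$, sequentially. At the first acceptance, answer $-\varsigma$ and leave SIDE.
- **(e)** Halve $\rho$. If STEP$(0,\rho)$ is accepted, end CUT and return $-\hat n$. Otherwise go to (c).

CUT *gives up* and returns $e_1$ in three cases: the first offspring of the walk is rejected, $\langle\hat n,c\rangle=0$ in step 5, or STEP has been called $C_1d\ell^3$ times in the phase.

### 2.2 General Properties of Mirrored Sampling

In this subsection, $F:\mathbb R^k\to[-\infty,\infty]$ is quasiconvex and $X$ is normal with any mean and covariance $s^2I$. The first result complements Proposition 2 of [4].

PROPOSITION 1. *For every vector $v$,*
$$\Pr\big(F(X+v)>F(X)\text{ and }F(X-v)>F(X)\big)\le\frac{\|v\|}{s\sqrt{2\pi}}.$$

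PROOF. Let $v\neq0$, and suppose that both $x$ and $x+\lambda v$ have the stated property, with $\lambda\ge1$. From the worse of the two, a step of length $\|v\|$ towards the other does not increase $F$. This is a contradiction. So on each line parallel to $v$, the points with the property lie in an interval of length $\|v\|$. Given its line, $X$ has density at most $1/(s\sqrt{2\pi})$. □

It follows that $F$ orders the points near $X$ almost as a linear function does.

DEFINITION 3. *$F$ is $(r,\alpha)$-flat at $x$, with unit normal $n$, if $F(p')\le F(p)$ for all $p,p'\in B(x,r)$ such that $\langle n,p'-p\rangle\le-\alpha\|p'-p\|$.*

PROPOSITION 2. *For $0<\alpha\le1$, the function $F$ is $(r,\alpha)$-flat at $X$ outside an event of probability at most $7000\sqrt k\,r/(\alpha^2s)$.*

PROOF. Put $\beta=\alpha/10$ and $R=r/\beta$. The function $F_1(x)=\inf_{B(x,r)}F$ is quasiconvex. So $S_x=\{v:F_1(x+2Rv)\le F_1(x)\}$ is convex and contains $0$.

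Let $\mathcal N$ be independent of $X$. By Proposition 1, the probability that $S_X$ contains neither $\mathcal N$ nor $-\mathcal N$ is at most $R\sqrt k/s$. By Markov's inequality, outside an event of the stated probability, the value $x$ of $X$ satisfies
$$\Pr(\mathcal N\notin S_x,\ -\mathcal N\notin S_x)<\beta/70.\tag{2}$$
Fix such an $x$. Let $H\ge0$ be the support function of $S_x$, and let $n$ minimize $H$ on the unit sphere.

*First, $S_x$ contains every $v\in B$ with $\langle n,v\rangle\le-\beta$.* Otherwise some unit vector $n'$ satisfies $H(n')\le\langle n',v\rangle$, and so $\|n'-n\|\ge H(n')+\beta$. The vectors $w=(n'-n)/2$ and $w'=(n'+n)/2$ are orthogonal, and $\|w'\|\le1$. Hence the event
$$\langle w,\mathcal N\rangle\ge2\|w\|,\qquad|\langle w',\mathcal N\rangle|<\beta$$
has probability at least $0.0227\cdot0.68\beta>\beta/70$. On this event, $\langle n',\mathcal N\rangle>H(n')$ and $\langle n,-\mathcal N\rangle>H(n')\ge H(n)$. This contradicts (2).

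*Second, $F(x+Rv)\le F_1(x)$ for every $v\in B$ with $\langle n,v\rangle\le-4\beta$.* Otherwise let a unit vector $\nu$ separate $z=x+Rv$ from the nonempty convex set $\{F<F(z)\}$. The point $z+2r\nu$ has distance at least $2r$ from this set, so $F_1(z+2r\nu)\ge F(z)>F_1(x)$. But $(v+2\beta\nu)/2\in S_x$ by the first claim, a contradiction.

Finally, let $p\ne p'$ be as in Definition 3, and put $u=(p'-p)/\|p'-p\|$. The second claim gives $F(p+Ru/2)\le F_1(x)\le F(p)$. As $p'$ lies between $p$ and $p+Ru/2$, we get $F(p')\le F(p)$. □

LEMMA 3. *For every convex set $S\subset\mathbb R^k$, we have $\Pr(X\notin S,\ \mathrm{dist}(X,S)<r)\le k^{3/2}r/s$.*

PROOF. Let $S'=\{p:\mathrm{dist}(p,S)<r\}$. On the event, $X\in S'$. Separating $X$ from $S$ shows that $X+v\notin S'$ for one of the $2k$ vectors $v=\pm\sqrt k\,re_j$. For each such $v$, the set $\{p\in S':p+v\notin S'\}$ meets every line parallel to $v$ in an interval of length at most $\|v\|$. Conclude as in Proposition 1. □

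## 3. LINEAR CONVERGENCE AND LOWER BOUNDS

We measure progress by the *volume radius*
$$V(x)=\left(\frac{\mathrm{vol}\{p:f(p)<f(x)\}}{\mathrm{vol}(B)}\right)^{1/d},$$
a normalized form of the spatial suboptimality of [9]. It is invariant under strictly increasing transformations of $f$. On spherical functions $V(x)=\|x\|$, so the limit of $\frac1t\ln V(X_t)$ is the convergence rate studied in [4]. We use $\ln0=-\infty$.

THEOREM 1 (LINEAR CONVERGENCE). *There is an absolute constant $c_0>0$ with the following property. For every $f\in\mathcal Q_d$, every $\bar x$ and every $\sigma_0>0$, Algorithm 1 satisfies*
$$\limsup_{t\to\infty}\frac1t\ln V(X_t)\le-\frac{c_0}{d^2\ln^3d}$$
*almost surely on the event $f(X_0)<\infty$. Moreover, for each $t$, outside an event of probability at most $d^{-10}$, the condition $f(X_0)<\infty$ implies*
$$V(X_t)\le d^2\sigma_0\max\Big(1,\frac{\mathrm{diam}\,K(X_0)}{\sigma_0}\Big)^2\exp\Big(-\frac{c_0t}{d^2\ln^3d}\Big).\tag{3}$$

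THEOREM 2 (LOWER BOUND). *There are absolute constants $C$ and $d_0$ with the following property. For every $d\ge d_0$ and every elitist strategy, there is a finite convex function $f\in\mathcal Q_d$ on which, almost surely,*
$$\liminf_{t\to\infty}\frac1t\ln V(X_t)\ge-\frac{C\ln^2d}{d^2}.$$

COROLLARY 4. *If $f\in\mathcal Q_d$ is convex, the almost sure rate of Theorem 1 holds for $f(X_t)-\min f$. If $f$ is a strictly increasing function of an arbitrary norm of $x-x^*$, it holds for $\|X_t-x^*\|$.*

PROOF. In the first case, let $x^*$ be a minimizer and assume that $X_t$ is not one. Put $\lambda=(f(X_t)-f(x^*))/(f(X_0)-f(x^*))$. Shrinking $\{f<f(X_0)\}$ towards $x^*$ by the factor $\lambda$ gives a subset of $\{f<f(X_t)\}$. Hence $\lambda\le V(X_t)/V(X_0)$. Here $V(X_0)>0$, because the domain of $f$ has positive volume whenever $\Pr(f(X_0)<\infty)>0$.

In the second case, $V(x)$ is proportional to the given norm of $x-x^*$, and all norms are equivalent. □

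REMARK 1. A bound like (3) requires a random initial point. Start at $0$ on $f(x)=\|x\|+\|x\|^2-2\langle e,x\rangle$, with $e$ a uniformly random unit vector. An offspring $Y\ne0$ can be accepted only if $\langle e,Y\rangle\ge\|Y\|/2$. So any elitist strategy leaves $0$ within $t$ evaluations with probability at most $t\exp(-d/8)$.

**Why does the strategy work?** By Proposition 2, the parent almost always lies on a flat piece of its level set, whose normal can be measured. This normal gives no useful cut when the centroid lies deep on its good side. The strategy then walks towards the centroid until it is blocked.

Think of the direction of the walk as vertical, of the tangent plane at the parent as a floor, and of the obstacle as a ceiling. We need about $d\ln d$ bits about the ceiling, but every success may replace it. We therefore apply Proposition 2 a second time, to the minimum of $f$ along vertical lines. It shows that all these ceilings are tilted against the floor in one common horizontal direction $n^*$. A successful mirrored pair reveals one bit of $n^*$, and $n^*$ is a valid cut. If no pair succeeds, either the ceiling is parallel to the floor or the parent has reached it. Both cases also give a cut.

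A small fraction of the cuts will be wrong. The expansion step repairs their effect.

## 4. CONVERGENCE RATE ON FUNCTIONS WITH CONVEX SUB-LEVEL SETS

### 4.1 Preliminary Results and Definitions

For $b\ge0$, we write $a\lesssim b$ if $a\le C(d\ell)^Cb$, where $C$ is an absolute constant that does not depend on $C_0$. We write $\tilde O(b)$ for a quantity of norm $\lesssim b$. The constant $C_0$ is chosen last. When it is large, any quantity $\lesssim\eta$ is below any prescribed negative power of $d$, for all $d\ge2$. We use this finitely many times.

LEMMA 5. *Let $n$ be a unit vector and $\alpha\ge\eta^{16}$. If every answer satisfies $\mathrm{ans}(u)\langle n,u\rangle\ge-\alpha$, then the output of LEARN is within $\sqrt{8k\alpha}$ of $n$.*

PROOF. The hypothesis implies $\mathrm{ans}(u)\langle n,u\rangle\ge|\langle n,u\rangle|-2\alpha$. The bisection maintains $\langle n,u_+\rangle\ge-\alpha$ and $\langle n,u_-\rangle\le\alpha$, so it ends with $|\langle n,u_+\rangle|\le2\alpha$. Therefore
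$$\langle n,v_{j+1}\rangle\ge\big(\langle n,v_j\rangle^2+n_{j+1}^2\big)^{1/2}-4\alpha.$$
By induction, $\langle n,v_j\rangle\ge(n_1^2+\dots+n_j^2)^{1/2}-4j\alpha$. Take $j=k$. □

LEMMA 6. *Let $E_0\supset E_1\supset\cdots$ be the bodies of an epoch. Each contains a translate of $(10(d+1))^{-m}E_0$. The norms used in any two consecutive phases differ by a factor of at most $\kappa$.*

PROOF. In the isotropic coordinates of $E_{i-1}$, (1) gives $E_i\supset B/10\supset E_{i-1}/(10(d+1))$. This proves the first claim.

Now let $E$ be a body of this epoch or the first body of the next one. Then $E-E$ lies between $(10(d+1))^{-m}(E_0-E_0)$ and $2(d+1)^2(E_0-E_0)$. By (1), it also lies between $2$ and $2(d+1)$ times the unit ball of the isotropic norm of $E$. The second claim follows. □

We regard $Y_0$ as drawn with $s=1$ in a phase $0$ with norm $\|\cdot\|/\sigma_0$. This norm is also within a factor $\kappa$ of the next one.

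Let $\mathcal N_t$ be the normal vector of evaluation $t$. If a call of SIDE begins with evaluation $t$, let $\xi_t$ be its vector $\xi$; otherwise put $\xi_t=0$. Let $\mathcal F_t$ be generated by these vectors up to time $t$.

The following events are the *defects* of evaluation $t$. All norms are those of its phase.

- **(D1)** $\|\mathcal N_t\|>d\ell$ or $\|\xi_t\|>d\ell$.
- **(D2)** If $Y_t$ is drawn with $s>0$, there is one event for each $j\ge0$: $f$ is not $(\eta^{60}s\kappa^{-5j},\eta^{16}\kappa^{-2j})$-flat at $Y_t$.
- **(D3)** Suppose $Y_t$ belongs to a walk and has factor $\sigma/2$, so that $s=\eta\sigma/2$. Put $D=\sigma(-a+\eta\mathcal N_{t+1})$, which is the next mutation if the walk continues. Put $\tau=\eta^{18}\sigma$ and $P_i=Y_t+i\eta^{18}D$ for $0\le i\le\eta^{-18}$. The events are:
  - (i) for each $i$ and $j$, the event (D2) at $P_i$ with the same $s$;
  - (ii) for each $i<\eta^{-18}$, that $P_{i+1}\notin K(P_i)$ and $\mathrm{dist}(P_{i+1},K(P_i))<\eta^{20}\tau$;
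  - (iii) that $f_D(y)=\inf_{\lambda\in\mathbb R}f(y+\lambda D)$, a function on $D^\perp$, is not $(\eta^{10}\sigma,\eta^4)$-flat at the projection of $Y_t$.
- **(D4)** A call of SIDE begins at $t$, the function $f_D$ of this phase is flat as in (iii), and $|\langle n^*,\tilde u\rangle|<\eta^3$. Here $n^*$ is a normal for this flatness, fixed when the walk ends.

A defect with index $j$ is *charged* to the phase that comes $j$ phases later. Every other defect is charged to its own phase. A phase is *clean* if no defect that occurs is charged to it. Let $Z_t$ be the number of defects of evaluation $t$ that occur.

LEMMA 7. *There is a deterministic $\delta\lesssim\eta$ such that $\mathbb E[Z_t]\le\delta$ for all $t$, and $\limsup_T\frac1T\sum_{t\le T}Z_t\le\delta$ almost surely.*

PROOF. Condition on $\mathcal F_{t-1}$. The events (D1) and (D4) have probability $\lesssim\eta$ by Gaussian tail and density bounds.

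By Proposition 2, each event in (D2) and (D3)(i) has probability $\lesssim\eta^{28}\kappa^{-j}$. Indeed, every $P_i$ is normal with covariance $s'^2I$ for some $s'\ge s$. The sum over $i$ and $j$ is $\lesssim\eta^{10}$.

In (D3), the vectors $Y_t$ and $D$ are independent, with covariances $s^2I$ and $4s^2I$. Given $P_i$, the vector $D$ is normal with covariance $4s^2I/(1+4\lambda^2)$, where $\lambda=i\eta^{18}\le1$. So $P_{i+1}$ has conditional standard deviation at least $\eta\tau/\sqrt5$. By Lemma 3, each event (ii) has probability $\lesssim\eta^{19}$, and their sum is $\lesssim\eta$. Given $D$, the function $f_D$ is quasiconvex, so (iii) has probability $\lesssim\eta$ by Proposition 2.

Thus $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\delta$ with $\delta\lesssim\eta$. The probabilities decay geometrically in $j$, so the second moments of $Z_t$ are bounded uniformly in $t$. The variable $Z_t$ is $\mathcal F_{t+1}$-measurable. Apply the strong law for martingale differences to even and odd $t$ separately. □

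LEMMA 8. *At every moment of a clean phase, $f$ is $(g,\eta^{16})$-flat at the parent.*

PROOF. Suppose the parent was accepted $j\ge0$ phases ago. Then $g=\eta^{60}s\kappa^{-6j}$, where $s$ is as in (D2), or as in (D3)(i) if the parent comes from a bisection. The corresponding defect did not occur.

By Lemma 6, the norm has since changed by a factor of at most $\kappa^j$. Such a change turns $(r,\alpha)$-flatness into $(r\kappa^{-j},\alpha\kappa^{2j})$-flatness, with the linear form $\langle n,\cdot\rangle$ renormalized. □

### 4.2 A Clean Phase Yields a Valid Cut

In this subsection the phase is clean and starts with $x\in E$. All its parents have finite values and are not minimizers. We call the returned vector $\nu$ *valid* if $\langle\nu,p\rangle\le1/10$ for all $p\in K(x)\cap E$, where $x$ is the parent at the end of the phase.

LEMMA 9. *NORMAL moves the parent by at most $g^\circ/2$. Its output $\hat n$ is within $\tilde O(\eta^8)$ of the flatness normals of both its first and its last parent. The last parent $x$ satisfies*
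$$\langle\hat n,p-x\rangle\lesssim\eta^8\|p-x\|\qquad\text{for all }p\in K(x).\tag{4}$$

PROOF. Let $n$ be a flatness normal at the first parent. There are $\lesssim1$ mutations, each of length $\lesssim\eta g^\circ$. So all offspring stay within $g^\circ/2$ of the first parent.

Each parent $x$ lies on the boundary of $K(x)$, and hence has an outer unit normal $\nu_x$. If $\nu_x\ne n$, the unit vector $v=(\nu_x-n)/\|\nu_x-n\|$ satisfies
$$\langle\nu_x,v\rangle=-\langle n,v\rangle=\|\nu_x-n\|/2.\tag{5}$$
Every step along $v$ leaves $K(x)$. Flatness therefore forces $\|\nu_x-n\|\le2\eta^{16}$.

The mutation for a query $u$ has direction $u+\tilde O(\eta^{16})$. If it is rejected, flatness gives $-\langle n,u\rangle\lesssim\eta^{16}$. If it is accepted, its inner product with $\nu_x$ is not positive, so $\langle n,u\rangle\lesssim\eta^{16}$. Lemma 5 gives $\|\hat n-n\|\lesssim\eta^8$.

Hence $\|\hat n-\nu_x\|\lesssim\eta^8$ at the last parent, which proves (4). The argument with (5) also applies to a flatness normal of the last parent. □

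Suppose CUT passes step 1. Then $1/20<\langle\hat n,a\rangle\le\|a\|\le d+2$. The first mutation of the walk has length at most $\sigma(d+3)\le g$. Its inner product with the flatness normal at $a$ is at most $-\sigma/21$. It is therefore accepted.

The factors of the walk sum to less than one, so its noise terms sum to $\tilde O(\eta)$. If the walk has no rejection, it ends at a point of norm $\lesssim\eta$. Otherwise $P=\lambda a+\tilde O(\eta)$ with $0\le\lambda\le1$, and $a=-D/\sigma+\tilde O(\eta)$. Thus
$$P=-\mu c+\tilde O(\eta),\qquad0\le\mu\le d+3.\tag{6}$$

For the next three lemmas, suppose CUT reaches step 5. The failed test in step 4 and (6) give $-\langle\hat n,c\rangle\ge1/(21(d+3))$. So the map $v\mapsto(y,h)$ and its inverse have norm $\lesssim1$. Write $(y(p),h(p))$ for the coordinates of $p-P$, and put $r=\eta^{10}\sigma=\eta^{-8}\tau$.

Every parent $x$ in step 5 has the following four properties.

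*Floor and ceiling.* For all $p\in K(x)$,
$$-h(p)\lesssim\tau+\eta^8\|y(p)\|,\qquad h(p)\lesssim\tau+\eta^{-20}\|y(p)\|.\tag{7}$$
The first bound follows from (4), since step 4 moves the parent by less than $\eta^{61}\sigma$.

For the second, note that $P=P_i$ for some $i$ and that $P_{i+1}$ was rejected. As (D3)(ii) did not occur, some unit vector $w$ satisfies $\langle w,p-P_{i+1}\rangle\le-\eta^{20}\tau$ on $K(P)$. Now $P_{i+1}-P=\tau'c$ with $0<\tau'\le(d+3)\tau$. Taking $p=P$ gives $\langle w,c\rangle\ge\eta^{20}/(d+3)$. For general $p$ we get $(h(p)-\tau')\langle w,c\rangle\lesssim\|y(p)\|$, as required.

*Location.* There are $\lesssim1$ moves after step 3, and each changes $y$ by $\tilde O(\eta^{20}\tau)$. Together with (7), this gives
$$\|y(x)\|\lesssim\eta^{20}\tau,\qquad|h(x)|\lesssim\tau.\tag{8}$$

*Distant better points.* If $v\in c^\perp$, $\|v\|\le r/2$ and $\langle n^*,v\rangle\le-\eta^4\|v\|$, then
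$$\text{some }q\in K(x)\text{ has }y(q)=y(x)+v.\tag{9}$$
Indeed, flatness of $f_D$ shows that the infimum of $f$ on the corresponding line is at most $f(x)$. The infimum is attained, by compactness of the sub-level sets.

*Obstacle.* Whenever SIDE reaches (c), there is a point
$$z_0=x+(0,\rho)+\tilde O(\eta^{25}\rho)\notin K(x).\tag{10}$$
This holds because (a) ends with a rejection, (b) is a bisection, and (e) returns to (c) only after a rejection.

We say that a nonzero pair $(b,\gamma)\in c^\perp\times\mathbb R$ *separates* $z$ if
$$\langle b,y(p)-y(z)\rangle+\gamma\,(h(p)-h(z))\le0\qquad\text{for all }p\in K(x).\tag{11}$$
Every $z\notin K(x)$ has such a pair. If $p\in K(x)$ and $p-z=(v,\lambda\rho)+\tilde O(\eta^{25}\rho)$, then (11) gives
$$\langle b,v\rangle+\lambda\gamma\rho\lesssim\eta^{25}\rho\,(\|b\|+|\gamma|).\tag{12}$$
For $v=0$, this yields $\gamma\lesssim\eta^{25}\|b\|$ if $\lambda\ge1/10$, and $-\gamma\lesssim\eta^{25}\|b\|$ if $\lambda\le-1/10$.

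The next lemma says that all tilted ceilings lean in the same direction.

LEMMA 10. *Let $(b,\gamma)$ separate a point $z$ with $\|z-P\|\lesssim\tau$. Suppose that $-\gamma\lesssim\eta^{25}\|b\|$ and $\gamma\lesssim\eta^{-4}\|b\|$. Then $b\ne0$ and $b/\|b\|=n^*+\tilde O(\eta^4)$. Moreover, $\langle n^*,p-P\rangle\lesssim\eta$ for all $p\in K(x)\cap E$.*

PROOF. If $b=0$, then $\gamma=0$, which is excluded. So we may normalize $\|b\|=1$. Apply (11), with the first bound of (7) if $\gamma\ge0$ and the second if $\gamma<0$. In both cases,
$$\langle b,y(p)\rangle\lesssim\eta^{-4}\tau+\eta^4\|y(p)\|=\eta^4(r+\|y(p)\|)\qquad\text{for }p\in K(x).\tag{13}$$
Suppose $\|b-n^*\|\ge2\eta^4$, and let $v=(b-n^*)/\|b-n^*\|$. As in (5), $\langle b,v\rangle=-\langle n^*,v\rangle=\|b-n^*\|/2$. By (9), some $q\in K(x)$ has $y(q)=y(x)+rv/2$. Inserting $q$ in (13) gives $\|b-n^*\|\lesssim\eta^4$.

The last claim follows from (13), since $\|y(p)\|\lesssim1$ on $E$. □

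LEMMA 11. *If SIDE$(u)$ answers $-\varsigma$, then $\varsigma\langle n^*,u\rangle\lesssim\eta^2$. Moreover, $\langle n^*,p-P\rangle\lesssim\eta$ on $K(x)\cap E$.*

PROOF. Let $x$ be the parent before the acceptance, and let $(b,\gamma)$ separate the point $z_0$ of (10). Applying (12) to $p=x$ gives $-\gamma\lesssim\eta^{25}\|b\|$. Applying it to the accepted offspring gives
$$\varsigma\omega\langle b,\tilde u\rangle+\gamma\rho\lesssim\eta^{25}\rho\,(\|b\|+|\gamma|).$$
Since $\omega\le\eta^{-4}\rho$, this implies $\gamma\lesssim\eta^{-4}\|b\|$. Since $\omega\ge\eta^{21}\rho$, it also implies $\varsigma\langle b,\tilde u\rangle\lesssim\eta^4\|b\|$. Now apply Lemma 10 and use $\tilde u=u+\tilde O(\eta^2)$. □

LEMMA 12. *If CUT ends in (e), then $h(p)\lesssim\eta$ for all $p\in K(x)\cap E$.*

PROOF. Let $x$ and $\rho$ have the values they had during the last execution of (d). All offspring in that execution were rejected. The acceptance in (e) gives a point
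$$x'=x+(0,\rho/2)+\tilde O(\eta^{25}\rho)\in K(x).$$
Both signs were tried and (D4) did not occur, so we may assume $\langle n^*,\tilde u\rangle\le-\eta^3$. By (9), (7) and (8), there is a point
$$q=x+\tfrac r4(\tilde u,\theta)\in K(x)\qquad\text{with }\theta\lesssim\eta^{-20}.$$
Let $\omega$ be the largest width with $\theta\omega\le1.9\rho$. It exists because the smallest width is $\eta^{21}\rho$. Let $(b,\gamma)$ separate the rejected offspring
$$z=x+(\omega\tilde u,2\rho)+\tilde O(\eta^{25}\rho).$$

We claim that $\gamma>0$ and $\|b\|\lesssim\eta\gamma$. This is clear if $\gamma>\eta^{-4}\|b\|$, so assume $\gamma\le\eta^{-4}\|b\|$.

Put $\lambda=4\omega/r\le1/100$. The point $(1-\lambda)x+\lambda q=x+(\omega\tilde u,\theta\omega)$ lies in $K(x)$, so (12) gives $-\gamma\lesssim\eta^{25}\|b\|$. Lemma 10 now gives $b\ne0$ and $\langle b,\tilde u\rangle\le-\eta^3\|b\|/2$. Applying (12) to $p=x$, we get
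$$\eta^3\omega\|b\|\lesssim|\gamma|\rho+\eta^{25}\rho\|b\|.$$
The last term can be absorbed because $\eta^3\omega\ge\eta^{24}\rho$. Thus
$$\eta^{24}\|b\|\le\eta^3(\omega/\rho)\|b\|\lesssim|\gamma|.\tag{14}$$
Together with $-\gamma\lesssim\eta^{25}\|b\|$, this forces $\gamma>0$.

Suppose $\omega$ is not the largest of all widths. Then $\theta\omega>1.9\rho/1.1>1.72\rho$. The point $(1-\lambda)x'+\lambda q\in K(x)$ then has the form $x+(\omega\tilde u,h)+\tilde O(\eta^{25}\rho)$ with $h\ge2.2\rho$. So (12) gives $\gamma\lesssim\eta^{25}\|b\|$, contradicting (14).

Hence $\omega\ge\eta^{-4}\rho/1.1$, and (14) proves the claim. Finally, (11) gives $h(p)\lesssim\tau+\eta\|y(p)-y(z)\|\lesssim\eta$ on $K(x)\cap E$. □

PROPOSITION 13. *Under the assumptions of this subsection, CUT does not give up, and it returns a valid vector.*

PROOF. We have excluded the first two reasons for giving up. For the third, we count the calls of STEP.

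By (8), an accepted step in (a) has $\rho\lesssim\tau$. So $\rho\le\tau/\eta$ at all times, and (b) halves $\rho$ at most $25\ell$ times per query.

Next, $g\ge\eta^{97}\min(\rho,\bar\rho)$ holds throughout the calls of STEP. At the start of step 5, we have $g\ge\eta^{138}\sigma/2$ and $\bar\rho=\eta^{42}\sigma$. An acceptance sets $g=\eta^{85}\min(\rho,\bar\rho)$, and $\rho$ is doubled at most once before the next acceptance. Because of (c), steps (d) and (e) are therefore executed $O(\ell)$ times per query.

Step (d) costs $O(\ell)$ evaluations, and there are $O(d\ell)$ queries. The total number of doublings exceeds that of halvings by at most $25\ell$. Hence STEP is called $O(d\ell^3)$ times, with an absolute constant independent of $C_0$ and $C_1$. We fix $C_1$ above this constant.

If CUT returns in step 1, 2 or 4, then $\langle\nu,x\rangle\le1/20$ and $\|x\|\lesssim1$. Validity follows from (4).

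For the three exits of step 5, it suffices by (6) to show that
$$-\langle\nu,c\rangle\lesssim\eta\qquad\text{and}\qquad\langle\nu,p-P\rangle\lesssim\eta\ \text{ on }K(x)\cap E.$$

- *Exit in (c).* The point $z_0\notin K(x)$ is within $g$ of $x$. So the flatness normal $n$ at $x$ satisfies $-\langle n,c\rangle\lesssim\eta^{16}$. Lemma 9 and (8) give both bounds.
- *Exit in (e).* Here $\nu=-\hat n$, so $\langle\nu,c\rangle>0$ and $\langle\nu,p-P\rangle=\langle\nu,c\rangle h(p)$. Apply Lemma 12.
- *LEARN finishes.* Here $\langle\nu,c\rangle=0$. Lemmas 11 and 5 give $\|\nu-n^*\|\lesssim\eta$. The second claim of Lemma 11 completes the proof. □

### 4.3 Deriving the Convergence Rate

LEMMA 14. *The first $k$ phases, clean or not, use at most $C_2kd\ell^3$ evaluations, where $C_2$ is an absolute constant.*

PROOF. Apart from its walk, a phase uses $O(d\ell^3)$ evaluations. To bound the walks, we follow $g$ through a phase.

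At the start, $g$ is divided by $\kappa^6$, and $\ln\kappa=O(d\ln^2d)$. Each of the at most three calls of NORMAL multiplies $g$ by at least $\eta^{77}$. A walk with $J$ evaluations multiplies it by at least $\eta^{62}2^{J-3}$. If step 5 is reached, the walk ended with $g=\eta^{61}\sigma/2$, and every STEP uses $s\ge\eta^{67}\sigma\,2^{-C_1d\ell^3}$.

So the phase increases $\log_2g$ by at least $J-O(d\ell^3)$. Since $g$ starts at $\eta^{60}$ and never exceeds $1$, the walks of the first $k$ phases have total length $O(kd\ell^3)$. □

At the start of an epoch, define
$$G=\max\big(1,\mathrm{diam}(A^{-1}K(x))\big),\qquad\Phi=\tfrac1d\ln\det A+2\ln G.$$
Since $K(x)\subset x+GAB$, we have $\ln V(x)\le\Phi$.

LEMMA 15. *Consider an epoch whose parents have finite values and are not minimizers. If all its phases are clean, $\Phi$ decreases by at least $\ln d$. In any case, $\Phi$ increases by at most $2\ln\kappa-\ln d$.*

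PROOF. Primes denote values at the end of the epoch.

In an expansion, $K(x^\circ)$ contains both $x^\circ$ and $x'$, so $G>d$. Hence $G'\le G/d$ and $\Phi'\le\Phi+\ln d-2\ln d$.

In a contraction, (1) gives
$$\Big(\frac{\det A'}{\det A}\Big)^{1/d}\le2(d+1)^2(3/4)^{m/d}\le\frac1d,\qquad E_m-E_m\subset A'B.$$
By Lemma 6, $A'B\supset\kappa^{-1}AB$, so $G'\le\kappa G$. This proves the general bound.

Now let all phases be clean. We show by induction that $K(x)\cap E_0\subset E_i$ after phase $i$. As no expansion has occurred, the parent at the start of phase $i$ lies in $E_0$. By the induction hypothesis it lies in $E_{i-1}$. So Proposition 13 applies and completes the induction step.

The set $S=x'+(K(x')-x')/G$ lies in $K(x')$ by convexity. It also lies in $x'+AB\subset E_0$. Hence $S\subset E_m$, and $\mathrm{diam}(A'^{-1}S)\le1$. This means $G'\le G$. □

PROOF OF THEOREM 1. Assume $f(X_0)<\infty$. If $X_t$ is a minimizer, then $V(X_t)=0$ and there is nothing to prove. Otherwise Lemma 15 applies to all epochs completed by time $t$.

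Put $\varepsilon=\ln d/(2C_2md\ell^3)$. By Lemma 14, at least $2\varepsilon t/\ln d-1$ epochs are complete at time $t$. At most $\sum_{i\le t}Z_i$ of them contain a phase that is not clean. Since $V$ does not increase along the run,
$$\ln V(X_t)\le\Phi_0+\ln d-2\varepsilon t+2\ln\kappa\sum_{i=0}^tZ_i,\tag{15}$$
where $\exp(\Phi_0)=\sigma_0\max(1,\mathrm{diam}\,K(X_0)/\sigma_0)^2$.

We have $\ln\kappa\lesssim1$, $1/\varepsilon\lesssim1$ and $\delta\lesssim\eta$. We fix $C_0$ so large that all earlier requirements hold and $2\delta\ln\kappa\le d^{-10}\varepsilon$. Then $\varepsilon\ge c_0/(d^2\ln^3d)$ for an absolute $c_0>0$.

Lemma 7 and (15) give the almost sure rate. By Markov's inequality, the last term of (15) exceeds $\varepsilon(t+1)$ with probability at most $d^{-10}$. Since $\varepsilon\le\ln d$, this gives (3). □

## 5. LOWER BOUND ON THE CONVERGENCE RATE

### 5.1 The Cost of One Scale

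Let $q=\lceil d/2\rceil$ and $n=d-q+1$. Let $w=(w_1,\dots,w_q)$ consist of independent uniform *rows* in $\{0,1\}^n$. Put $T^*=\lfloor c_1d^2/\ln d\rfloor$ for a small absolute constant $c_1>0$.

LEMMA 16. *Let $F(p)=\max_iF_i(p,w_i)$, with known real functions $F_i$. Suppose a deterministic algorithm asks $T^*$ questions "$F(p')\le F(p)$?" and then lists $T^*+1$ vectors. For large $d$, the list contains $\sum_iw_i$ with probability at most $\exp(-\Omega(d))$.*

PROOF. We reveal more than the answers, in such a way that the set of $w$ consistent with what has been revealed is always a product set. For a given question, the *key* of row $i$ is
$$\Big(\max\{F_i(p,w_i),F_i(p',w_i)\},\ 1_{\{F_i(p',w_i)\le F_i(p,w_i)\}},\ i\Big).$$
Keys are ordered lexicographically. The answer is the second entry of the largest key.

We find this entry in rounds. In a round, we use external randomness to draw $w'$ uniformly from the current product set. Let $\theta$ be the largest key of $w'$. We reveal the first two rows of $w$ whose keys exceed $\theta$, or all such rows if there are fewer. We also reveal whether the row named in $\theta$ has key $\theta$.

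The row with the largest key is now known in two cases: exactly one key exceeds $\theta$, or none exceeds it and one equals it. In these cases we reveal the second entry of its key, and the question is settled. A round has at most $4(q+1)^2$ outcomes, and each of them restricts the rows separately.

A round settles the question with conditional probability at least $1/4$. To see this, condition on the unordered pairs $\{w_i,w_i'\}$. Let row $i$ hold the largest of all $2q$ keys, and let row $j$ hold the largest key outside row $i$. With probability at least $1/4$, $w$ has a largest key of row $i$ and $w'$ has a largest key of row $j$. Then the key of $w_i$ is at least $\theta$, and all other keys of $w$ are at most $\theta$.

By Chernoff's bound, $8T^*$ rounds suffice except with probability $\exp(-\Omega(T^*))$. Now fix the external randomness. For small $c_1$, there are at most $(4(q+1)^2)^{8T^*}\le2^{qn/4}$ complete transcripts with at most $8T^*$ rounds. Those whose product set has fewer than $2^{qn/2}$ elements have total probability at most $2^{-qn/4}$.

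In each of the other product sets, some row has at least $2^{n/2}$ possible values. A given vector then equals $\sum_iw_i$ with conditional probability at most $2^{-n/2}$. A union bound over the list ends the proof. □

### 5.2 Nesting the Scales

PROOF OF THEOREM 2. Identify $\mathbb R^d$ with $\{(a,z)\in\mathbb R^q\times\mathbb R^n:\sum_ia_i=0\}$. Let $\bar w$ be the mean of the rows, and put
$$v_w=\frac1q\sum_i\|w_i-\bar w\|^2,\qquad\varphi_w(a,z)=\max_i\big(a_i+\|z-w_i\|^2\big)-v_w.$$
A maximum is at least an average, so $\varphi_w(a,z)\ge\|z-\bar w\|^2$. The value $0$ is attained at the point $p_w$ with $z=\bar w$ and $a_i=v_w-\|\bar w-w_i\|^2$.

Put $\Delta=1/(8q^2)$. If $\varphi_w(a,z)<2\Delta$, then rounding $qz$ gives $\sum_iw_i$. Choose $R\ge1$, polynomial in $d$, such that $\|p_w\|\le R$ and $\varphi_w\le\Delta$ on $B(p_w,1/R)$ for every $w$. Put $\zeta=1/(2R^2)$.

*The function.* Take independent copies $w^0,w^1,\dots$ of $w$. Define
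$$o_0=0,\qquad o_{k+1}=o_k+\zeta^kp_{w^k},\qquad\varphi_k(p)=\varphi_{w^k}\big(\zeta^{-k}(p-o_k)\big).$$
The balls $B_k=B(o_{k+1},\zeta^k/R)$ are nested, and $\varphi_k\le\Delta$ on $B_k$.

Each $1+\varphi_k$ lies between two positive multiples of $1+\|a\|+\|z\|^2$. For each $k$, there are finitely many possible functions $\varphi_k$. We can therefore choose deterministic numbers $\beta_k>0$, one after another, such that
$$\beta_j\varphi_j\le\tfrac12\beta_k\max(\varphi_k,\Delta)\qquad\text{for all }j>k.\tag{16}$$
Let $f_k=\max_{j\le k}\beta_j(\varphi_j-\Delta)$ and $f=\sup_kf_k$. The function $f$ is finite and convex and has bounded sub-level sets. So $f\in\mathcal Q_d$.

Suppose $\varphi_k(p)\ge2\Delta$. Then (16) gives $f(p)=f_k(p)\ge\beta_k\Delta$, while $f\le\beta_k\Delta/2$ on $B_k$. Hence $V(p)\ge\zeta^k/R$.

*The run.* Let $T_k$ be the first $t$ such that $\varphi_j(Y_t)<2\Delta$ for all $j\le k$, and put $T_{-1}=0$. For $t<T_k$ we have
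$$f(Y_t)=f_k(Y_t),\qquad V(X_t)\ge\zeta^k/R.\tag{17}$$
In particular, $T_k$ and the points $Y_0,\dots,Y_{T_k}$ depend only on the random numbers of the strategy and on $w^0,\dots,w^k$.

Condition on the random numbers and on $w^0,\dots,w^{k-1}$, and suppose $T_{k-1}<\infty$. The number $q^2v_{w^k}$ is an integer in $[0,q^2n]$. If $v_{w^k}$ is replaced by a fixed guess, then $f_k$ has the form required in Lemma 16.

For each guess, continue the strategy on that function from time $T_{k-1}$ for $T^*$ comparisons. For each of the $T^*+1$ offspring, list the rounded vector $qz$ in the coordinates of scale $k$. If $T_k\le T_{k-1}+T^*$, the list for the correct guess contains $\sum_iw^k_i$. By Lemma 16, this has probability at most $(q^2n+1)\exp(-\Omega(d))\le1/2$.

The strong law for bounded martingale differences now gives $\liminf_kT_k/k\ge T^*/2$ almost surely. By (17),
$$\liminf_{t\to\infty}\frac1t\ln V(X_t)\ge\frac{2\ln\zeta}{T^*}\ge-\frac{C\ln^2d}{d^2}.$$
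By Fubini's theorem, this holds almost surely over the strategy's random numbers for some fixed sequence $(w^k)$. □

## 6. DISCUSSION

The best convergence rate that an elitist strategy can guarantee on $\mathcal Q_d$ lies, for large $d$, between $-C\ln^2d/d^2$ and $-c_0/(d^2\ln^3d)$. On the sphere, the rates of [4] are of order $-1/d$. Kinks, discontinuities, hidden constraints and unbounded ill-conditioning together therefore cost one factor of $d$, up to logarithms.

The proof of Theorem 2 uses only that each evaluation is followed by one comparison of two evaluated points. Allowing arbitrary pairs and dropping elitism can thus improve the worst-case rate per comparison by at most a factor $O(\ln^5d)$.

Algorithm 1 is not meant for practical use. We count function evaluations only, and we assume exact comparisons and exact real arithmetic. The algorithm computes centroids and covariances of convex bodies, and its constants are large. We leave open the logarithmic gap between the two theorems, and whether a simple covariance update in the style of the (1+1)-CMA-ES can give the same guarantee.
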